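# Unlabeled examples can defeat greedy discretization: tight approximation ratios for the MODL heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract** The supervised and semi-supervised MODL discretization methods minimize a Bayesian cost by greedy merging, followed by two post-optimization steps. This article determines how far the returned cost can be from the optimal cost, for $N$ examples with distinct input values and a fixed number $J$ of classes. When all examples are labeled, the worst-case ratio is exactly $J+1$, with or without post-optimization. When unlabeled examples are present and ties between merges are broken from left to right, it is $\Theta(\sqrt{N/\log N})$. No tie-breaking rule brings this ratio below order $\log N$. Thus the two criteria, although their likelihoods are asymptotically equivalent, behave very differently under the heuristic proposed to optimize them.

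**Keywords** Discretization · Semi-supervised · Greedy merging · Approximation ratio

## 1 Introduction

Discretization prepares a continuous input variable for classification by cutting its domain into intervals. The MODL approach [4] assigns a Bayesian cost to each list of intervals and looks for the cheapest list. A result with a single interval means that the variable is judged uninformative.

Bondu, Boullé and Lemaire [3] extend this cost to data sets with unlabeled examples. They compare the two criteria at their optimal models and find the likelihoods asymptotically equivalent. Their optimization algorithm, however, is a heuristic: a bottom-up greedy merge followed by two post-optimization steps. They note that its result is sub-optimal, but do not quantify the loss.

This article determines that loss in the worst case, measured as the ratio of the returned cost to the optimal cost. Input values are assumed distinct, and $J\ge2$ is fixed.

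- With labeled examples only, the greedy merge is within a factor $J+1$ of the optimum (Theorem 1). The factor is exact, even after both post-optimization steps (Theorem 2).
- With unlabeled examples, and ties broken from left to right, the worst-case ratio is $\Theta(\sqrt{N/\log N})$ (Theorem 3). The heuristic can return one interval of cost $\Omega(N)$ when the optimal cost is $O(\sqrt{N\log N})$.
- With unlabeled examples, every tie-breaking rule has worst-case ratio $\Omega(\log N)$. A simple change of the initial model attains this order (Theorem 4).

Section 2 reviews earlier work and fixes the notation. Section 3 estimates the cost of a merge. Section 4 treats labeled data, and Sect. 5 treats mixtures of labeled and unlabeled data. Section 6 concludes.

## 2 Related works

This section surveys algorithms for partitioning a sequence, then recalls the criteria and the heuristic under study.

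### 2.1 Algorithms for partitioning a sequence

Three families of algorithms are relevant.

- **Exact algorithms** use dynamic programming. The supervised MODL optimum can be found in $O(N^3)$ time [4].
- **Approximation schemes** prune the dynamic program. They reach a factor $1+\varepsilon$ for histogram and segmentation errors [9,11], and for entropy-based code lengths [6].
- **Merging heuristics** have long been used for discretization [10], and the MODL heuristic remains in use for large data sets [12]. Acharya et al. [1] prove a constant-factor guarantee for squared error, using a constant factor more intervals and merging many pairs at once. Großwendt, Röglin and Schmidt [8] analyze Ward's method. They charge greedy merges to overlapping pairs inside the optimal clusters, and Lemma 4 uses the same idea.

These analyses of merging do not cover MODL. Its interval cost can decrease under a merge, and its penalty is not linear in the number of intervals. To our knowledge, no approximation ratio has been published for the MODL heuristic on either criterion.

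The statistical value of unlabeled examples is studied in [2,7]. The effect described here is algorithmic: each run of the heuristic is compared with the optimum of the criterion that it is minimizing.

### 2.2 Summary of the MODL criteria

After sorting by input value, a data set is a word of length $N\ge2$ over $\{0,\dots,J-1,*\}$, where $*$ denotes an unlabeled example. A model $M$ is a partition of this word into $I$ non-empty intervals. (Empty intervals would only increase the cost.) Logarithms are natural, and implied constants depend only on $J$.

Let an interval $B$ contain $n=|B|$ examples, of which $l$ are labeled and $l_j$ have class $j$. Write $(n)_l=n!/(n-l)!$ and define

$$r(n)=\log\binom{n+J-1}{J-1}=\sum_{s=1}^{J-1}\log\Big(1+\frac ns\Big),\qquad h(B)=\min_{n_j\ge l_j,\ \sum n_j=n}\ \log\frac{(n)_l}{\prod_j (n_j)_{l_j}}.$$

The criterion given by Eq. (16) of [3], with the class counts $n_j$ chosen optimally, is

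$$\mathcal C(M)=\log N+g(I)+\sum_{B\in M}c(B),\qquad g(I)=\log\binom{N+I-1}{I-1},\quad c(B)=r(|B|)+h(B).\tag{1}$$

When all examples are labeled, this is the supervised criterion of [4]. We denote the minimum of $\mathcal C$ by $\mathcal C^*$.

### 2.3 Summary of the optimization heuristic

The *cost of the merge* of two adjacent intervals is $\Delta(A,B)=c(AB)-c(A)-c(B)$, where $AB$ is their union. In a model with $I$ intervals, the merge is *improving* when

$$\Delta(A,B)<\lambda_I:=g(I)-g(I-1)=\log\Big(1+\frac N{I-1}\Big).\tag{2}$$

The thresholds $\lambda_I$ decrease with $I$ and are at least $\log2$. The usual bound on binomial coefficients gives $g(I)\le(I-1)(\lambda_I+1)$.

The *full heuristic* [3, Sect. 5.3] has three steps.

1. **Greedy merge.** Start from $N$ singletons and perform a cheapest merge as long as it is improving.
2. **First post-optimization.** Continue performing cheapest merges down to one interval. Keep the best model on this *greedy path*.
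3. **Second post-optimization.** Apply improving moves until none remains. A move splits an interval, shifts a bound, or replaces three adjacent intervals by two.

Algorithm 1 of [3] keeps the first cheapest merge that it scans. With a left-to-right scan, this is the *leftmost rule*. Statements that mention no rule hold however ties are broken.

## 3 The cost of a merge

This section relates the cost of an interval to its entropy, and then evaluates the merges used in the constructions.

### 3.1 Likelihood and entropy

Define

$$\mu(B)=\log\frac{l!}{\prod_j l_j!},\qquad E(B)=\sum_j l_j\log\frac l{l_j}.$$

Both functions are non-negative and superadditive under union. For a class distribution $\theta$, let $\delta_\theta(B)=\sum_j l_j\log\big(l_j/(l\theta_j)\big)$. Then

$$E(B)+\delta_\theta(B)=-\sum_j l_j\log\theta_j,\qquad 0\le\delta_\theta(B)\le\sum_j\frac{(l_j-l\theta_j)^2}{l\theta_j}.\tag{3}$$

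Thus $E+\delta_\theta$ is additive and $\delta_\theta$ is subadditive. Taking $\theta_j=l_j/l$ shows that appending $a$ labels of class $j$ raises $E$ by at most $a\log(l/l_j)$. Stirling's formula gives

$$\mu(B)-E(B)=\tfrac12\log(l+1)-\tfrac12\sum_j\log(l_j+1)+O(1).\tag{4}$$

The Dirichlet integral gives

$$\exp\big(-r(l)-\mu(B)\big)=\int\prod_j\theta_j^{l_j}\,d\theta,\tag{5}$$

where $d\theta$ is the uniform probability measure on the simplex.

The next lemma refines the entropy interpretation of [3] through a standard comparison of sampling with and without replacement.

**Lemma 1** *Every interval satisfies $\mu\le h\le E\le c\le E+r(N)$. There is a constant $K=K(J)\ge0$ such that $h\ge E-K$ whenever $l\le n/2$ or $l\le1$.*

*Proof* The ratio $\prod_j(n_j)_{l_j}/(n)_l$ is the probability of drawing the observed label sequence, without replacement, from an urn with counts $n_j$. There are $\exp(\mu)$ sequences with this probability, so $h\ge\mu$.

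If the urn is filled by independent draws from $(l_j/l)_j$, the sequence has probability $\exp(-E)$. Some fixed urn does at least as well, so $h\le E$. Equation (5) gives $E\le r(l)+\mu\le c$.

If $l\le1$, then $h=E=0$. Suppose now that $0<p=l/n\le1/2$, and put $\beta(a,k)=\binom akp^k(1-p)^{a-k}$. Then

$$\exp(\mu-h)=\max_{(n_j)}\frac{\prod_j\beta(n_j,l_j)}{\beta(n,l)}.$$

By Stirling's formula, the denominator is $\Theta((l+1)^{-1/2})$. As a function of $p\le1/2$, the term $\beta(a,k)$ is largest at $p=\min(k/a,1/2)$, and in both cases it is $O((k+1)^{-1/2})$. Comparison with (4) gives $\mu-h\le\mu-E+O(1)$. □

### 3.2 Two formulas for merges

An interval is *pure* if it does not contain two different labels, in which case $h=0$. A *run* of a labeled word is a maximal pure interval. Let

$$\sigma(A,B)=r(|A|)+r(|B|)-r(|AB|)>0.$$

A merge with a pure union costs $-\sigma$, which is negative. If both intervals contain at least $u$ examples, then $\sigma\ge\log u-(J-1)\log2$.

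**Lemma 2** *(a) Let $A$ and $B$ be fully labeled. Suppose that $A$ consists of $a$ examples of one class, and that $n'$ of the $n$ examples of $B$ have this class. Then*

$$\Delta(A,B)=\sum_{s=n'+1}^{n+J-1}\log\Big(1+\frac as\Big)-r(a).\tag{6}$$

*(b) If at most half of the examples of $S$ are labeled, then*

$$\Delta(S,B)\le E(SB)-E(S)+K-\sigma(S,B).\tag{7}$$

*Proof* For (a), cancel factorials in $c(AB)-c(B)$ and use $c(A)=r(a)$. Part (b) follows from Lemma 1 and $h(B)\ge0$. □

Three cases of (6) will be used repeatedly.

- For $a=1$, the cost is $\log\frac{n+J}{J(n'+1)}$.
- For $n'=0$, the cost is positive.
- Merging a run of length $a$ with one example of another class costs $\log(1+a/J)$.

In particular, on labeled data the greedy merge completes all the runs before it joins two different classes.

## 4 Labeled examples only

This section shows that the worst-case ratio on the supervised criterion is $J+1$. All examples are labeled, so $h=\mu$.

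### 4.1 An upper bound

Fix an optimal model $M^*$ with $k$ intervals, and put $c^*=\sum_{P\in M^*}c(P)$. Part (a) of the next lemma is the known boundary-point property [4,5].

**Lemma 3** *(a) No bound of $M^*$ lies inside a run. (b) If an interval $P$ has runs of lengths $L_1,L_2,\dots$, then $\sum_i r(L_i)\le(J-1)c(P)$.*

*Proof* (a) Adding an example to an interval raises $c$ by $\log\frac{n+J}{n'+1}$. This increment strictly decreases as further examples of the same class are added. The cost is therefore strictly concave in the position of a bound within a run, and one of the two unit shifts lowers it. If the shift empties an interval, deleting that interval also lowers $g$.

(b) Group the runs into consecutive pairs, leaving at most one run over. In the integral (5), a pair of lengths $L,L'$ contributes a factor at most

$$(1+L'/L)^{-L}(1+L/L')^{-L'}\le\frac1{(1+L')(1+L)}.$$

A leftover run of length $L$ integrates to $\exp(-r(L))\le1/(1+L)$. Hence $c(P)\ge\sum_i\log(1+L_i)$. Finally, $r(L)\le(J-1)\log(1+L)$. □

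**Lemma 4** *Let $M$ be a model with $I$ intervals on the greedy path, and let $\lambda\ge\log2$. Suppose that every merge performed so far costs at most $\lambda$, and that every merge available in $M$ costs at least $\lambda$. Then, with $x^+=\max(x,0)$,*

$$\sum_{B\in M}c(B)+\lambda(I-1)+(I-2k+1)^+\le(J+1)c^*+2\lambda(k-1).$$

*Proof* Call *node* any interval that has appeared on the path up to $M$. Two nodes are nested or disjoint. Divide each $P\in M^*$ into *pieces*, the maximal nodes contained in $P$. Every run is a node, so by Lemma 3(a) the pieces are unions of runs.

Give a price to each junction between consecutive pieces of the word. The price is the cost of the merge that erased the junction, or $\lambda$ if the junction is still present in $M$. Then

$$\sum_{B\in M}c(B)+\lambda(I-1)=\sum_{\text{pieces }B}c(B)+\sum_{\text{junctions}}\text{price}.\tag{8}$$

*Charging the junctions.* Regard the two ends of the word as additional junctions of price $\lambda$. Let $B_1,\dots,B_q$ be the pieces of $P$. A piece either is eventually merged or *survives* in $M$.

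If $B_i$ is merged with its left neighbor, then by maximality this neighbor extends beyond the left end of $P$. So $B_1,\dots,B_{i-1}$ were merged earlier. The symmetric statement holds on the right.

Choose as *center* $B_z$ a surviving piece if there is one, and otherwise the piece merged last. For $i<z$, it follows that $B_i$ is not merged to the right, and that $B_{i+1}$ is not merged before $B_i$.

Let $A_i$ be the right neighbor of $B_i$ just before $B_i$ is merged, or in $M$ if $B_i$ survives. Then $A_i$ is a node and a prefix of $B_{i+1}$. The left junction of $B_i$ has price at most $\Delta(B_i,A_i)$, by the greedy choice or by the hypothesis on $M$. For $i>z$, define $A_i$ symmetrically and charge the right junction of $B_i$.

The two junctions of each center have price at most $\lambda$. Sum the positive parts of these bounds over all $P$, and remove the two additional junctions. This gives

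$$\sum_{\text{junctions}}\text{price}\le2\lambda(k-1)+\sum_P\sum_{i\ne z}\Delta(B_i,A_i)^+.\tag{9}$$

*Summing the charges.* Put $d_i=\mu(B_iA_i)-\mu(B_i)-\mu(A_i)\ge0$. Since $\Delta=d_i-\sigma$, we have $\Delta^+\le d_i$.

If $B_i$ survives, then $\Delta\ge\log2>\log(1+1/J)$, so $B_i$ and $A_i$ are not both singletons. The term $s=1$ of $r$ then gives $\sigma\ge\log(3/2)$, and hence $\Delta^+\le d_i-\log(3/2)$.

Next,

$$\sum_i\mu(B_i)+\sum_{i\ne z}d_i=\mu(B_z)+\sum_{i\ne z}\big[\mu(B_iA_i)-\mu(A_i)\big]\le\sum_{F\in\mathcal F}\mu(F).$$

Here $\mathcal F$ lists the intervals $B_iA_i$, together with $B_z$ unless $B_z$ equals some $A_i$.

No example is covered by more than two members of $\mathcal F$. This is clear outside $B_z$. Inside $B_z$, if the prefix $A_{z-1}$ and the suffix $A_{z+1}$ meet, they are nested. One of them then equals $B_z$, which is omitted from $\mathcal F$.

A family of intervals with this property splits into two families of disjoint intervals. By superadditivity, $\sum_F E(F)\le2E(P)\le2c(P)$.

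Each $B_iA_i$ contains two classes, which implies $\mu\le E-\log2$ on it. Indeed, $\exp(\mu-E)$ is at most the probability that a binomial variable with parameters $(n,a/n)$ equals $a$, for some $0<a<n$. Each of $a-1$ and $a+1$ is at least half as probable as $a$, so this probability is at most $1/2$.

Finally, $\sum_i r(|B_i|)\le(J-1)c(P)$ by Lemma 3(b) and the subadditivity of $r$. The pieces and charges of $P$ therefore total at most $(J+1)c(P)$, minus $\log3>1$ for each surviving piece other than the center.

At most $k-1$ intervals of $M$ cross a bound of $M^*$, and at most $k$ are centers. So there are at least $I-2k+1$ such surviving pieces in all. Combining this with (8) and (9) proves the lemma. □

**Theorem 1** *On every fully labeled data set, the greedy merge returns a model of cost at most $(J+1)\mathcal C^*$. The same holds for the full heuristic.*

*Proof* Post-optimization never raises the cost, so consider the model $M$, with $I$ intervals, at which the greedy merge stops. Put $t=k-1$ and $\lambda^*=\log(1+N/k)$. Then $t\lambda^*\le g(k)$.

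Suppose that $I\le k$. Let $M'$, with $I'$ intervals, be the first model on the path that has no merge of cost below $\lambda^*$. It occurs no later than $M$, so $\mathcal C(M)\le\mathcal C(M')$. Concavity gives $g(I')\le g(k)+\lambda^*(I'-k)$. By Lemma 4,

$$\mathcal C(M')\le\log N+g(k)+t\lambda^*+(J+1)c^*\le(J+1)\mathcal C^*.$$

Suppose that $I>k$. Apply Lemma 4 to $M$ with $\lambda=\lambda_I\le\lambda^*$. Since $g(I)\le(I-1)(\lambda+1)$ and $I-1\le2t+(I-2k+1)^+$, we obtain

$$\mathcal C(M)\le\log N+2t(\lambda^*+1)+(J+1)c^*.$$

It suffices to show that $2t(\lambda^*+1)\le3g(k)+2\log N$ for $t\ge1$. Let $y=\log(1+N/t)$, so that $y\ge\lambda^*\ge\log2$. We have $g(k)\ge ty$. Also,

$$\binom{N+t}t\ge\binom{2t}t\Big(\frac{N+t}{2t}\Big)^t\ge\frac{(2e^y)^t}{2\sqrt t}.$$

Using the first bound once and the second twice gives

$$3g(k)\ge t(3y+2\log2)-\log(4t)\ge2t(y+1)-2\log N,$$

because $3\log2>2$ and $4t\le4(N-1)\le N^2$. □

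### 4.2 A matching example

The example lets one interval absorb longer and longer runs of zeros, separated by single ones. Each run is short enough to be absorbed, and long enough to keep lowering the frequency of class 1.

Five parameters are chosen in the order $\ell,X,z,m,G$. Each is sufficiently large in terms of $J$ and the preceding ones. Let

$$S_1=0^{\ell}\;2\;0^{3\ell}\;3\;\cdots\;(J-1)\;0^{3^{J-2}\ell},$$

which is simply $0^\ell$ when $J=2$. Put $x_1=|S_1|+1$ and define

$$L_b=\begin{cases}x_1,&b<m,\\ \lfloor Jx_b\log x_b\rfloor,&b\ge m,\end{cases}\qquad S_{b+1}=S_b\,1\,0^{L_b},\qquad x_{b+1}=\frac{bx_b+L_b}{b+1}.$$

The word $S_b$ has $b-1$ ones and $bx_b-1$ other letters. Both $x_b$ and $L_b$ are non-decreasing, and $L_b\ge x_b$. For $b\ge m$ we have $x_{b+1}\ge x_b(b+2)/(b+1)$, so $x_b$ tends to infinity.

Let $T>m$ be the first index with $x_T\ge X$. For large $m$, we have $x_T\le2X$. The data set is

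$$W^G,\qquad W=S_T\,1^z.$$

The runs $1^z$ are called *buffers*.

**Lemma 5** *On $W^G$, the greedy merge ends with a single interval. There is an $\eta>0$, independent of $G$, such that every model with $2\le I\le\eta N$ intervals costs more than the single interval.*

*Proof* The runs are formed first. We show that each copy of $S_T$ is then assembled from left to right, by *growth merges* in which its first interval absorbs the next run.

*Growth within $S_1$.* A prefix of length $n$ absorbs a letter of a new class at cost $\log(1+n/J)$. Every later run of zeros is longer than $n$, so every other merge in this copy costs more. By (6), the next run of zeros is absorbed at cost at most $2J\log4-r(\ell)<0$.

*Growth from $S_b$ to $S_{b+1}$.* The other merges in the copy join a single one to a run of length at least $x_b$. They cost at least $\log(1+x_b/J)$. The interval $S_b$ absorbs the next one at cost

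$$\log\frac{|S_b|+J}{Jb}\le\log\frac{x_b+J-1}J<\log(1+x_b/J).$$

By (6), the following run is absorbed at cost at most

$$\frac{(b+2J-3)L_b}{bx_b-J+2}-r(L_b).$$

For $b<m$, this is at most $4J-r(x_1)<0$. For $b\ge m$, the first term is at most $J\log x_b+1$, while $r(L_b)\ge(J-1)\log(x_b\log x_b)$. The cost is then at most $\log x_b+1-\log\log x_b$. This is below $\log(x_b/J)$ because $x_b>\ell$.

Thus every growth merge is strictly the cheapest in its copy, and costs less than $\log(1+x_T/J)$.

*The buffers wait.* In an interval adjacent to a buffer, at least half of the letters are not ones. The sum in (6) therefore has $q\ge J$ terms, all with $s\le2q$. Since $q\log(1+z/(2q))$ increases with $q$, a merge with a buffer costs at least

$$J\log\Big(1+\frac z{2J}\Big)-(J-1)\log(1+z).$$

Choose $z$ so that this exceeds $\log(1+2X/J)$. This choice does not depend on $m$.

Consequently, only growth merges are selected until all copies of $S_T$ are complete. They are improving, because $W$ has at most $JT$ runs and at least $Tx_T$ letters, so that $\lambda_I\ge\log(1+x_T/J)$.

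*The remaining merges.* Let $\theta$ be the class frequencies of $W$. By (4),

$$c-E=(J-\tfrac12)\log n-\tfrac12\sum_j\log(l_j+1)+O(1).$$

If $|A|\ge|B|$, it follows that $(c-E)(AB)\le(c-E)(A)+O(1)$. Together with $c(B)\ge E(B)$ and (3), this gives, for any two adjacent intervals,

$$\Delta(A,B)\le\delta_\theta(A)+\delta_\theta(B)+O(1).\tag{10}$$

From now on, every interval $B$ has at least $z$ letters. Its class counts are a multiple of those of $W$, possibly with $z$ ones added or removed. Hence (3) gives

$$\delta_\theta(B)\le\frac{z^2}{|B|}\Big(\frac1{\theta_1}-1\Big)\le2Xz.$$

Every merge costs at most $4Xz+O(1)$. On the other hand, $I\le2G$ gives $\lambda_I\ge\log(|W|/2)\ge\log(m/2)$. For large $m$, all remaining merges are improving.

*Models with few intervals.* Any $|W|$ consecutive letters have $\delta_\theta=0$. By subadditivity, every interval of $W^G$ has $\delta_\theta\le|W|\log|W|$. By (10), all merge costs are bounded above independently of $G$. For small enough $\eta$, every merge in a model with at most $\eta N$ intervals is therefore improving. This proves the second claim. □

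**Lemma 6** *On $W^G$, the single interval costs at least $G(T-1)\log X$, while*

$$\mathcal C^*\le GT\Big(\frac{\log X}{J+1}+O(\log\log X)\Big).$$

*Proof* The single interval costs at least $G\,E(S_T)\ge G(T-1)\log x_T$.

For the second bound, cut each copy of $W$ into $S_1$, the buffer, and groups of consecutive words $1\,0^{L_b}$ having the same value $i=\lfloor\log L_b\rfloor$. Apply (3) to such a group, with probabilities $1/(1+e^i)$ for class 1 and $e^i/(1+e^i)$ for class 0. Each word contributes at most $\log L_b+4$ to the resulting bound on $E$.

There are $O(\log X)$ intervals per copy. The terms $\log N$, $g$ and $r$ therefore total $O(G\log X\log|W|)$, which is at most $GT$ for large $m$. With $v_b=\log x_b$, we get

$$\mathcal C^*/G\le\sum_{b<T}v_b+O(T\log\log X).$$

For $m\le b<T$, put $w_b=L_b/x_b-1$, which lies in $[Jv_b-2,Jv_b]$. If $m\ge(J\log X)^2$, then

$$v_{b+1}-v_b=\log\Big(1+\frac{w_b}{b+1}\Big)\ge\frac{w_b-1}{b+1}.$$

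Hence $(b+1)v_{b+1}-bv_b\ge(J+1)v_b-3$. Sum this inequality, and use $v_b=v_1=O(1)$ for $b<m$. We obtain $\sum_{b<T}v_b\le Tv_T/(J+1)+O(T)$, and $v_T\le\log(2X)$. □

**Theorem 2** *For every $J\ge2$ and $\varepsilon>0$, there are arbitrarily large fully labeled data sets, containing all $J$ classes, on which the full heuristic returns a single interval of cost at least $(J+1-\varepsilon)\mathcal C^*$.*

*Proof* By Lemma 5, the greedy merge ends with one interval, and for large $G$ no split improves it. Lemma 6 gives the ratio when $X$ and $m$ are large. □

Lemma 5 also shows that a moderately larger neighborhood would not help on this family. To improve the single interval, a move must introduce more than $\eta N-1$ bounds at once.

## 5 Mixture of labeled and unlabeled examples

Theorem 1 relies on the runs being formed first. Unlabeled examples enlarge the term $\sigma$, so that a merge of different classes can become the cheapest one before the runs exist. This section bounds the resulting loss, shows that the bound is attained, and then examines the role of ties. The examples use only the classes 0 and 1.

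### 5.1 An upper bound

As before, $M^*$ is an optimal model with $k$ intervals.

**Lemma 7** *If $M$ has at most two intervals, or if no two adjacent intervals of $M$ have a pure union, then*

$$\mathcal C(M)\le\sum_{B\in M}E(B)+O(\mathcal C^*\log N).$$

*Proof* By Lemma 1, $\mathcal C(M)\le\sum_BE(B)+O(I\log N)$. It suffices to prove that $I=O(\mathcal C^*)$, which is clear for $I\le2$.

Otherwise, form $\lfloor I/2\rfloor$ disjoint pairs of adjacent intervals. Each union has $E\ge\log4>1$, and all but at most $k-1$ of them lie inside an interval of $M^*$. By superadditivity, $\lfloor I/2\rfloor\le k-1+\mathcal C^*$. Finally, $(k-1)\log2\le g(k)\le\mathcal C^*$. □

**Lemma 8** *If no move of the second post-optimization improves $M$, then $\mathcal C(M)=O(\sqrt{N/\log N})\,\mathcal C^*$.*

*Proof* When $I\ge3$, merging two adjacent intervals is one of the permitted moves. No such union is therefore pure, and Lemma 7 applies. It remains to bound $\sum_BE(B)$.

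Let $B\in M$ contain a label, and let $\theta$ be its class frequencies. Only classes with $\theta_j>0$ are considered, so $\theta_j\ge1/N$. No split $B=AA'$ is improving. By (3) and Lemma 1,

$$\delta_\theta(A)\le E(B)-E(A)-E(A')\le\lambda_{I+1}+2r(N)\le\tau:=2J\log(N+1).$$

We can write $\delta_\theta=\sum_j\psi(l_j,l\theta_j)$, where $\psi(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Every prefix of $B$ thus satisfies $|l_j-l\theta_j|\le\tau+2\sqrt{\tau N\theta_j}$. Every sub-interval $F$ of $B$ satisfies twice this bound.

For $a\le b$ we have $\psi(a,b)\le b-a$, and for $a\ge b$ we have $\psi(a,b)\le(a-b)\log(a/b)$. In the present case $a/b\le1/\theta_j$. Therefore

$$\delta_\theta(F)\le\sum_j\Big(2\tau+4\sqrt{\tau N\theta_j}\Big)\Big(1+\log\frac1{\theta_j}\Big)=O\big(\sqrt{N\log N}\big).$$

Now cut the intervals of $M$ at the bounds of $M^*$. For each $B$, we have $E(B)=\sum_F[E(F)+\delta_\theta(F)]$, summed over its fragments. Over all $B$, the terms $E(F)$ total at most $\mathcal C^*$. At most $2(k-1)$ fragments are proper sub-intervals, and the others have $\delta_\theta=0$. Hence

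$$\sum_BE(B)\le\mathcal C^*+O\big((k-1)\sqrt{N\log N}\big).$$

If $k-1\le\sqrt N$, then $\mathcal C^*\ge g(k)\ge\frac12(k-1)\log N$, and the result follows. Otherwise $\mathcal C^*=\Omega(\sqrt N\log N)$, and the bound $\sum_BE(B)\le N\log J$ suffices. □

### 5.2 A matching example

Fix an integer $u\ge3$, depending only on $J$, such that

$$\log u>K+\log4+(J-1)\log2+\log J.\tag{11}$$

For large $N$, put $w=\lfloor\frac15\log N\rfloor$ and

$$V=(01)^w\;0^w1^w\;0^{2w}1^{2w}\cdots0^{Rw}1^{Rw}.$$

Let $Y$ be $V$ followed by its mirror image, where $R$ is the largest integer with $u|Y|\le N$. Then $R=\Theta(\sqrt{N/\log N})$ and $|Y|\sim N/u$. The data set has the $i$th letter of $Y$ at position $iu$, and all its other examples are unlabeled.

**Lemma 9** *On this data set, the full heuristic with the leftmost rule returns a single interval.*

*Proof* *The labels stay balanced.* Consider a prefix of $Y$ with $l$ letters, and put $d=|l_0-l_1|$. Within $(01)^w$ we have $d\le1$. Within $0^{iw}1^{iw}$ we have $d\le iw$ and $l\ge w(i^2-i+2)+d$. By symmetry, every prefix of $Y$ satisfies

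$$d^2\le2w\min(l,|Y|-l),\qquad\text{and}\qquad d\le l/2\ \text{ if }l\ge2.\tag{12}$$

Both classes thus have frequency at least $1/4$ once $l\ge2$. Each label, including the first two, raises the entropy $E$ of the prefix by at most $\log4$.

*One interval sweeps the data.* Any $u$ consecutive examples form a pure interval. Merging an interval of length $a<u$ with the next singleton therefore costs

$$\gamma_a=\log\frac{a+J}{J(a+1)},\qquad-\log J<\gamma_a\le\gamma_1<0.$$

Under the leftmost rule, the first $u-1$ merges assemble the first $u$ examples. We claim that every later model with at least two intervals consists of a prefix $S$ with $|S|\ge u$, an interval $B$ with $|B|\le u$, and singletons. At most a fraction $1/u$ of $S$ is labeled, so (7) applies. There are three cases.

- If $|B|<u$ and a singleton follows, merging $B$ with it costs at most $\gamma_1$. Every merge further right costs $\gamma_1$. The rule therefore extends $B$ or merges $S$ with $B$, at negative cost.
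- If $|B|=u$, then $\Delta(S,B)<-\log J$ by (7) and (11). Every other merge joins a pure interval to a singleton, and so costs more than $-\log J$. Thus $S$ absorbs $B$.
- If no singleton remains, the only merge costs at most $K+\log4<\lambda_2$.

The claim follows by induction. All these merges are improving, so the greedy merge ends with one interval.

*No split helps.* Consider a split into $A$ and $A'$. Since $u\ge3$, each part has at most one label or is at most half labeled. By Lemma 1, (3) and (12), a part with $l$ labels has $h\ge l\log2-2w-K$. The whole word has $h\le|Y|\log2$. Hence

$$\Delta(A,A')\le4w+2K<\log(N+1)=\lambda_2,$$

and the split is not improving. □

**Theorem 3** *Fix $J\ge2$. Over data sets of $N$ labeled or unlabeled examples, the worst-case ratio of the full heuristic with the leftmost rule is $\Theta(\sqrt{N/\log N})$. The upper bound holds for every tie-breaking rule. The lower bound is attained with a constant fraction of labeled examples.*

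*Proof* The upper bound is Lemma 8. In Lemma 9, the returned model costs at least $|Y|\log2=\Omega(N)$.

Give one interval to each of the two alternating parts of $Y$, and one to each factor $0^{iw}$ or $1^{iw}$. This model has $4R+2$ intervals. All are pure except two, which have $2w$ labels each. Its cost is $O(R\log N)=O(\sqrt{N\log N})$. □

*Illustration:* Delete the unlabeled examples from this data set. By Theorem 1, the same heuristic now returns a model of cost $O(\sqrt{N\log N})$, whose conditional entropy per label tends to zero. With the unlabeled examples present, it declares the variable uninformative.

### 5.3 Can another tie-breaking rule restore a constant ratio?

Theorem 3 uses the order in which equal merges are selected. The next example does not depend on that order.

Fix an integer $\kappa$ with $\log\frac{2\kappa+1}J>K+J$, so that in particular $\kappa\ge J$. For large $N$, now put

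$$u=\lfloor\sqrt N\rfloor,\qquad\Lambda=\lfloor u^{1/(4\kappa)}\rfloor,\qquad t=\Big\lfloor\frac{\log u}{12\kappa}\Big\rfloor,\qquad Q=1^\kappa *^u1^\kappa.$$

The data set is

$$(*^{u'}1^{J-1})\;(0^\Lambda)\;(Q)\,(0)\,(Q)\,(0)\cdots(0)\,(Q)\;(0^\Lambda),\tag{13}$$

with $t$ copies of $Q$, and with $u'\ge u$ chosen to make the length $N$. The bracketed words are called *stretches*. There are $b=2\kappa t+J-1$ ones and at most $3\Lambda$ labels. Note that $b=\Theta(\log N)$ and $b\le\frac16\log u+J$.

For an interval with $l$ labels, of which $b'\ge1$ are ones and the rest zeros, we use the elementary bounds

$$b'\log(l/b')\le\mu\le h\le E\le b'\log(l/b')+b'.\tag{14}$$

**Lemma 10** *On the data set (13), the greedy merge first forms the stretches, and the full heuristic returns a single interval.*

*Proof* Suppose that every interval lies within a stretch. A merge across stretches joins an interval of $a$ labeled zeros to an interval $B$ with $b'$ ones. If $B$ is fully labeled, the cost is positive by (6). Otherwise $b'\ge J-1$. Whenever $b'\ge J-1$, Lemma 1 gives

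$$\Delta>\log\binom{a+b'}a-r(a)=\sum_{i=1}^a\log\frac{i+b'}{i+J-1}\ge\log\frac{b'+1}J\ge0.\tag{15}$$

Merges within a stretch have negative cost, so the stretches are formed first. By (15), merging a copy of $Q$ with an adjacent stretch then costs more than $K+J$.

By (14), the union of the first two stretches has $h\le\mu+J-1=r(\Lambda)+J-1$. Their merge costs at most $J-1+(J-1)\Lambda/u\le J$, so it is selected.

The resulting prefix $S$ then absorbs the other stretches in order. It always has at least $u$ examples and is at most half labeled, so (7) gives the following bounds.

- A copy of $Q$ costs at most $2\kappa\log(3\Lambda)+K+(J-1)\log2-\log u<0$.
- A single zero costs at most $b/\Lambda+K<K+J$.
- The final run of zeros, which is then the only other interval, costs at most $b+K$.

All these merges are improving, since $I\le2t+2$ gives $\lambda_I\ge(1-o(1))\log N$.

In any split of the whole word, at least $b-(J-1)$ ones lie in a part that contains at least $\Lambda$ zeros. By (14), the values of $h$ on the two parts total at least $(b-J+1)\log(\Lambda/b)$. The whole word has $h\le b\log(3\Lambda/b)+b$. Hence

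$$\Delta\le(J-1)\log\Lambda+3b\le\tfrac34\log u+3J<\lambda_2,$$

and no split is improving. □

Call *pure-first variant* the algorithm that begins by performing merges with a pure union until none remains, and then runs the full heuristic from that model.

**Theorem 4** *Fix $J\ge2$. For every large $N$, there is a data set on which the full heuristic has ratio $\Omega(\log N)$, however ties are broken. The worst-case ratio of the pure-first variant is $\Theta(\log N)$.*

*Proof* On the data set (13), the single interval costs at least $b\log(\Lambda/b)=\Omega(\log^2N)$. Isolating the first stretch and the two runs $0^\Lambda$ gives a model with four intervals. Three are pure, and the fourth has $O(\log N)$ labels. Thus $\mathcal C^*=O(\log N)$, and Lemma 10 gives the lower bound.

The pure-first variant also begins by forming the stretches, so the same lower bound applies to it. On any data set, its initial phase produces pure intervals, no two adjacent ones having a pure union. By Lemma 7, this model costs $O(\mathcal C^*\log N)$, and the later steps do not raise the cost. □

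## 6 Conclusion

This article measures how much can be gained by replacing the MODL heuristic with exact optimization. For distinct input values, the worst-case factor is exactly $J+1$ on the supervised criterion. On the semi-supervised criterion, it is $\Theta(\sqrt{N/\log N})$ with the leftmost rule. Merging pure intervals first reduces it to $\Theta(\log N)$, and no tie-breaking rule does better in order.

Bondu, Boullé and Lemaire [3] recommend optimizing the supervised criterion and using the unlabeled examples only to position the bounds. They argue from running time and modeling cost. The present results add a further reason: of the two criteria, only the supervised one is optimized by their heuristic within a constant factor.

The examples are worst-case constructions, and those of Theorems 2 and 4 are very large. Repeated input values are not covered. The behavior of the heuristic on independent samples from a fixed distribution is left for future work.
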